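\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}

\title{Quadrics Suffice for Time-Inconsistent Optimal Stopping\\ with Moments up to Order Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We solve the moment problem of order four for a Brownian motion $W$ in $\R^n$ stopped at a time $\tau$ of finite variance, where $\tau$ counts as a variable of order two. For any initial law with finite fourth moment and any non-zero $\tau$, the joint moments of $(\tau,W_\tau)$ up to this order are reproduced by exactly one rule of the following kind: toss a coin, then either stop at once or stop on leaving a region bounded by a space-time quadric. For a fixed starting point, the attainable moments are described by the positivity of one matrix and one explicit inequality, and they can all be attained without a coin. Every stopping problem whose criterion is a function of these moments thereby becomes an explicit finite-dimensional problem. We deduce sharp fourth-order inequalities and, for a class of quartic payoffs, closed-form solutions of Miller's non-linear PDE in every dimension. The order cannot be raised to six: there the moment set is not semialgebraic, and bounds by polynomial supermartingales can fail to converge to the value.
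\end{abstract}

\section{Introduction}\label{Section:Introduction}

A stopping criterion which is non-linear in expectations, such as one involving the variance of the stopping time or the kurtosis of the stopped state, is in general time-inconsistent. An agent who can pre-commit treats it in two stages. She solves a constrained problem in which the expectations are fixed, and then optimizes over their values (see \cite{PedersenPeskir,Miller}). To carry this out she must know which values can be attained, and by which rules.

Miller \cite{Miller} handled a constraint on $\E[\tau]$ by writing $\tau$ as the first zero of a controlled process $dY=-dt+\alpha\cdot dW$, which leads to an equation of Monge-Amp\`ere type. In Section 5.3 of that paper he turned to criteria depending on higher moments of $(\tau,W_\tau)$. He observed that many moment vectors are infeasible and left the analysis open. Dynamic programming under expectation constraints is now well developed \cite{AKK,BayraktarYao}, but it does not give the feasible set or the optimal rules explicitly.

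In this paper, we determine both for all moments up to order four, in every dimension, and for stopping times of finite variance. These moments include the mean and variance of $\tau$, the second, third and fourth moment tensors of $W_\tau$, and the mixed moments $\E[\tau W_\tau]$ and $\E[\tau W_\tau W_\tau^\top]$. The answer is that \emph{affine controls suffice}. After one coin toss, Miller's process with $\alpha=GW+\beta$ and $G$ symmetric reproduces the moments of any stopping time. For a fixed starting point, $G$ solves a Lyapunov equation, and the only restrictions on the moments, apart from non-degeneracy, are Wald's identities and the Cauchy-Schwarz inequality. We also prove that at order six no finite system of polynomial inequalities describes the feasible set.

Several earlier results describe parts of this set. Wald's identities up to order four appear, for random walks, in \cite{CRT}. In one dimension, the extreme ratios of $\E[W_\tau^4]$ to $\E[\tau^2]$ are a case of the theorem of Davis \cite{Davis}, and come from the square-root boundaries of Breiman and Shepp \cite{Breiman,Shepp}. Fukasawa \cite{Fukasawa} used kurtosis-skewness inequalities, which are attained by exit times from intervals. In several dimensions, Atkinson and Wilmott \cite{AtkinsonWilmott} and Gobet and Landon \cite{GobetLandon} found that ellipsoids are optimal for a positive definite, time-independent quadratic running cost. These two papers are the closest to ours, and the use of a squared quadratic as a verification function is taken from that literature. Each of these works identifies particular boundary points of the moment set. We show that quadrics account for all of its non-zero attainable boundary points. The difficulty is that most of the quadrics are unbounded, so their exit times need not have the moments which a formal computation assigns to them.

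There are also general results of a less explicit nature. Rost \cite{Rost} characterized the laws of a stopped Markov process by infinitely many inequalities. For one-dimensional diffusions with a constraint on $\E[\tau]$, three-point laws suffice \cite{AKKK}; see also \cite{Sokolov} for finitely many constraints on the terminal law. These reductions concern the law of the stopped state, which does not determine $\E[\tau^2]$. The linear and semidefinite relaxations of \cite{HRS,LasserrePrieto} give outer bounds on moment sets. For Brownian motion with no horizon, our results show that the first semidefinite relaxation is exact at order four, up to closure, while at order six polynomial certificates of arbitrary degree can leave a gap.

Two ideas in the proof have counterparts elsewhere. Equality in a Cauchy-Schwarz inequality forces a linear stopping boundary, as in efficient sequential estimation \cite{DeGroot}. A positive solution of the moment equations forces stability, as in covariance control \cite{HotzSkelton} and the theory of cross-positive matrices \cite{SchneiderVidyasagar}.

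Section \ref{Section:Formulation} states the problem and the three main theorems. In Section \ref{Section:Equivalent}, we prove the first two, for a wider class of diffusions. In Section \ref{Section:Properties}, we derive explicit solutions and prove the negative result at order six. Section \ref{Section:Generalization} discusses other processes and the limits of the method. One technical lemma is proved in the Appendix.

\section{Problem Formulation}\label{Section:Formulation}

Let $W$ be an $n$-dimensional Brownian motion with $\E|W_0|^4<\infty$, relative to a filtration $\mathbb{F}=\{\cF_t\}_{t\geq0}$ satisfying the usual conditions. The filtration may be the one generated by $W$ or a larger one. Write $\cT$ for the stopping times with $\E[\tau^2]<\infty$, and $\cT_+$ for those which also have $\E[\tau]>0$. For symmetric matrices, $\succ0$ and $\succeq0$ mean positive definite and semidefinite.

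The \emph{order} of the monomial $t^jx^k$ is $2j+|k|$. Let $\cP_d$ be the span of the monomials of order at most $d$. The operator $\cH:=\partial_t+\frac12\Delta$ maps $\cP_{d+2}$ onto $\cP_d$.

\begin{defn}
Given $f,h_1,\dots,h_k\in\cP_4$ and any function $g:\R^k\to[-\infty,\infty)$, the time-inconsistent stopping problem of order four is
\begin{equation}\label{Eqn:Main}
v:=\sup_{\tau\in\cT}\Big\{\E[f(\tau,W_\tau)]+g\big(\E[h(\tau,W_\tau)]\big)\Big\}.
\end{equation}
\end{defn}

Expectation constraints are included by letting $g$ take the value $-\infty$.

\begin{defn}
A quadric rule is a stopping time $\tau_q:=\inf\{t\geq0\mid q(t,W_t)\leq0\}$, where $q\in\cP_2$ and $\cH q=-1$. Equivalently,
\begin{equation}\label{Eqn:Quadric}
q(t,x)=\gamma-t+\beta\cdot x+\tfrac12\big(x^\top Gx-t\tr G\big)
\end{equation}
with $\gamma\in\R$, $\beta\in\R^n$ and $G$ symmetric.
\end{defn}

The process $Y_t=q(t,W_t)$ satisfies $dY=-dt+(GW+\beta)\cdot dW$, so it is the auxiliary state variable of \cite{Miller} under an affine control.

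\begin{thm}[Quadrics suffice]\label{Thm:Quadrics}
For every $\tau\in\cT_+$ there is exactly one pair $(p,q)$, with $p\in(0,1]$, $q$ of the form \eqref{Eqn:Quadric} and $\tau_q\in\cT$, such that
\[\E[F(\tau,W_\tau)]=(1-p)\,\E[F(0,W_0)]+p\,\E[F(\tau_q,W_{\tau_q})]\quad\text{for all }F\in\cP_4.\]
Moreover, $p=1$ if and only if $\tau=\tau_q$ almost surely.
\end{thm}

When $W_0=0$, we use the following coordinates for the moments of $\tau\in\cT_+$:
\begin{equation}\label{Eqn:Coordinates}
y=\E[\tau],\quad s=\tfrac12\E[\tau^2],\quad \mu=\frac1y\,\E\int_0^\tau W_t\,dt,\quad \Sigma=\E\int_0^\tau(W_t-\mu)(W_t-\mu)^\top dt.
\end{equation}
By Dynkin's formula, they determine the moments up to order four and are determined by them. For instance, $y\mu=\E[\tau W_\tau]$ and $\Sigma=\E[\tau W_\tau W_\tau^\top]-sI-y\mu\mu^\top$.

\begin{thm}[The feasible set]\label{Thm:Feasible}
Let $W_0=0$. A quadruple $(y,s,\mu,\Sigma)$ arises from some $\tau\in\cT_+$ if and only if $y>0$, $\Sigma\succ0$ and
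\begin{equation}\label{Eqn:Inequality}
\lambda:=2s-y|\mu|^2-\tr(G\Sigma G)\geq y^2,
\end{equation}
where $G$ is the unique symmetric solution of
\begin{equation}\label{Eqn:Lyapunov}
G\Sigma+\Sigma G=\Sigma-sI-y\mu\mu^\top.
\end{equation}
The pair in Theorem \ref{Thm:Quadrics} is given by this $G$ and by $\beta=(I-G)\mu$, $\gamma=\lambda/y$, $p=y^2/\lambda$. If $\lambda=y^2$, then $\tau_q$ is the only stopping time with these moments.
\end{thm}

Inequality \eqref{Eqn:Inequality} reads $\mathrm{Var}(\tau)\geq y|\mu|^2+\tr(G\Sigma G)$. For the exit time from $(-1,1)$, for example, $(y,s,\mu,\Sigma)=(1,\frac56,0,\frac16)$ and $G=-2$, so both sides equal $\frac23$.

Recall that a set is \emph{semialgebraic} if it is a finite union of sets, each defined by finitely many polynomial equations and inequalities.

\begin{thm}[Failure at order six]\label{Thm:Six}
Let $W_0=0$ and $d\geq6$. Consider the set of moment vectors $(\E[\tau^jW_\tau^k])_{2j+|k|\leq d}$ of stopping times with $\E[\tau^{d/2}]<\infty$.
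\begin{enumerate}
\item Neither this set nor its closure is semialgebraic. If $n\geq2$, the same is true of the set of moment vectors of $W_\tau$ alone.
\item There exist $F\in\cP_6$ and $\delta>0$ such that $\E[F(\tau,W_\tau)]\leq0$ whenever $\E[\tau^3]<\infty$, while $U(0,0)\geq\delta$ for every polynomial $U$, of any degree, with $U\geq F$ and $\cH U\leq0$ on $[0,\infty)\times\R^n$.
\end{enumerate}
\end{thm}

\section{Equivalent Finite-Dimensional Problem}\label{Section:Equivalent}

The proof of Theorems \ref{Thm:Quadrics} and \ref{Thm:Feasible} has three steps.
\begin{itemize}
\item Step 1: Express the moments through one vector $\nu$, and derive one inequality for $\nu$ from each quadric.
\item Step 2: Select the quadric whose inequality is closest to equality, and prove that its exit time has finite variance and reproduces a multiple of $\nu$.
\item Step 3: Replace the coin toss by an event observed early in the path.
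\end{itemize}
The argument uses only the following structure. Vectors in $\R\times\R\times\R^N$ are written $(y,s,m)$, and $e:=(0,1,0)$.

\begin{assumption}\label{Assumption:Affine}
The process $X_t=(1,T_0+t,M_t)$ satisfies $\E|X_0|^2<\infty$, where $T_0\geq0$ is $\cF_0$-measurable and $M$ is a continuous local martingale in $\R^N$, $N\geq1$. There is a linear map $a$ from $\R^{N+2}$ to the symmetric $N\times N$ matrices such that, almost surely,
\[d\langle M\rangle_t=a(X_t)\,dt\qquad\text{and}\qquad a(X_0+e)\succ0.\]
\end{assumption}

In the Brownian case, take $T_0=0$ and let $M$ list the entries of $W_t$ and $W_tW_t^\top-tI$, without repetition. A vector $\theta\in\R^N$ corresponds to a pair $(\beta,G)$ through
\begin{equation}\label{Eqn:BrownianCase}
\theta\cdot M_t=\beta\cdot W_t+\tfrac12\big(W_t^\top GW_t-t\tr G\big),\qquad \theta^\top a(X_t)\theta=|GW_t+\beta|^2.
\end{equation}
The linear functions of $X_t$ are exactly the elements of $\cP_2$ evaluated at $(t,W_t)$, so the second formula defines a linear map $a$. Assumption \ref{Assumption:Affine} holds because $\theta^\top a(X_0+e)\theta=|GW_0+\beta|^2+\tr G^2$.

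Assumption \ref{Assumption:Affine} is in force throughout this section.

\subsection{Conditioning on Occupation Moments}

Let $A(\xi)$ be the matrix of size $N+2$ whose lower right block is $a(\xi)$ and whose other entries are zero. Define
\[\nu_\tau:=\E\int_0^\tau X_t\,dt,\qquad \Gamma(\nu):=\E[X_0X_0^\top]+e\nu^\top+\nu e^\top+A(\nu).\]

\begin{lem}[Wald's identities]\label{Lem:Wald}
If $\tau\in\cT$, then $\sup_{t\leq\tau}|X_t|$ is square-integrable, and
\[\E[X_\tau]=\E[X_0]+\E[\tau]\,e,\qquad \E[X_\tau X_\tau^\top]=\Gamma(\nu_\tau).\]
\end{lem}
\begin{proof}
Let $\sigma$ be the minimum of $\tau$ and the first time $|M-M_0|$ reaches $k$. Let $S<\infty$ be the $L^2$ norm of $\sup_{t\leq\sigma}|X_t|$. Since $\tr a(X)\leq C|X|$, Doob's inequality gives
\[S^2\leq C\big(\E|X_0|^2+\E[\tau^2]+\E[\tau^2]^{1/2}S\big).\]
So $S$ is bounded independently of $k$, which proves the first claim. The identities follow from It\^o's formula, because the stopped local martingales in it are dominated by integrable variables.
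\end{proof}

From now on, $q$ denotes a vector of the form $(\gamma,-1,\theta)$. We set
\[Y_t:=q\cdot X_t,\qquad \tau_q:=\inf\{t\geq0\mid Y_t\leq0\}.\]
In the Brownian case these are the quadric rules. We also set
\[D_\nu(q):=2q\cdot\nu-\theta^\top a(\nu)\theta,\qquad \Pi(q):=\E[(Y_0^+)^2].\]

\begin{lem}\label{Lem:Inequality}
For all $\tau\in\cT$ and all $q$ we have $D_{\nu_\tau}(q)\leq\Pi(q)$, with equality if and only if $\tau=\tau_q$ almost surely.
\end{lem}
\begin{proof}
We have $dY=-dt+\theta\cdot dM$. It\^o's formula for $(Y^+)^2$ and Lemma \ref{Lem:Wald} give
\[\Pi(q)-D_{\nu_\tau}(q)=\E[(Y_\tau^+)^2]+\E\int_0^\tau 1_{\{Y_t\leq0\}}\big(2|Y_t|+\theta^\top a(X_t)\theta\big)\,dt.\]
The right side is non-negative, and vanishes if $\tau=\tau_q$. Conversely, suppose that it vanishes. Then $Y_\tau\leq0$, so $\tau\geq\tau_q$, and also $Y\geq0$ on $[0,\tau)$. On $\{\tau>\tau_q\}$ this forces $Y_{\tau_q}=Y_\tau=0$. Hence $Y_\tau=Y_{\tau_q}$ almost surely, and taking expectations gives $\E[\tau]=\E[\tau_q]$.
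\end{proof}

\subsection{Equivalence to Quadric Rules}

Let $K$ be the closed convex cone generated by the supports of the laws of $X_t$, $t\geq0$. Almost every path of $X$ stays in $K$. On $K$, the first two coordinates are non-negative and $a\succeq0$. Also $e=\lim_{t\to\infty}\E[X_t]/t$ belongs to $K$, so that $a(X_0+ue)\succ0$ for every $u>0$.

The next lemma says that there is no noise normal to the boundary of $K$. It is proved in the Appendix.

\begin{lem}\label{Lem:Boundary}
Suppose that $r\in\R^{N+2}$ satisfies $r\cdot\xi\geq0$ for all $\xi\in K$. If $\xi\in K$ and $r\cdot\xi=0$, then $A(\xi)r=0$.
\end{lem}

Let $t_0$ be the essential infimum of $T_0$, and put
\[K_+:=\{\xi=(y,s,m)\mid y>0,\ s>t_0y,\ a(\xi)\succ0\}.\]

\begin{lem}\label{Lem:Interior}
The set $K_+$ lies in the interior of $K$, and $\nu_\tau\in K_+$ for every $\tau\in\cT_+$.
\end{lem}
\begin{proof}
\begin{enumerate}
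\item The convex set $K_+$ meets $K$ at $\E[X_1]$, so it suffices to show that it misses $\partial K$. Suppose that $\xi=(y,s,m)\in K_+\cap\partial K$. Choose $r\neq0$ which is non-negative on $K$ and has $r\cdot\xi=0$. By Lemma \ref{Lem:Boundary} and $a(\xi)\succ0$, we have $r=(r_0,r_1,0)$. Since $r\cdot X_t\geq0$ for all $t$, the numbers $r_1$ and $r_0+r_1t_0$ are non-negative, and they are not both zero. Then $r\cdot\xi=(r_0+r_1t_0)y+r_1(s-t_0y)>0$, a contradiction.

\item Only $a(\nu_\tau)\succ0$ needs proof. Suppose that the linear function $\ell(\xi):=\theta^\top a(\xi)\theta$ vanishes at $\nu_\tau$. On $\{\tau>0\}$ we then have $\ell(X_t)=0$ for all $t\leq\tau$. Hence $0=\E[\ell(X_\tau)-\ell(X_0)]=\E[\tau]\,\ell(e)$. So $\ell(X_0+e)=0$ with positive probability, and $\theta=0$.\qedhere
\end{enumerate}
\end{proof}

Fix $q$ and define the linear map
\[L\xi:=(q\cdot\xi)\,e-\xi+A(\xi)q.\]
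Note that $q\cdot L\xi=-D_\xi(q)$. Let $\sigma\in\cT$ satisfy $\sigma\leq\tau_q$. Then $\sigma=0$ on $\{Y_0\leq0\}$ and $Y_\sigma\geq0$ elsewhere. Multiplying the second identity of Lemma \ref{Lem:Wald} by $q$, we obtain
\begin{equation}\label{Eqn:Truncated}
L\nu_\sigma=\E[Y_\sigma^+X_\sigma]-\E[Y_0^+X_0].
\end{equation}
If $\tau_q\in\cT$, we may take $\sigma=\tau_q$, and the first term on the right disappears. The central step of the proof is the converse: a positive solution of the resulting linear equation forces $\tau_q$ to have finite variance.

\begin{lem}[Stability]\label{Lem:Stability}
Suppose that $\Pi(q)>0$ and that $\nu\in K_+$ solves $L\nu=-\E[Y_0^+X_0]$. Then $\tau_q\in\cT_+$ and $\nu_{\tau_q}=\nu$.
\end{lem}
\begin{proof}
Let $J:=(I+\frac12eq^\top)L$, that is,
\[J\xi=-\xi+A(\xi)q+\tfrac12\big(\theta^\top a(\xi)\theta\big)e.\]
For $\sigma\in\cT$ with $\sigma\leq\tau_q$, put $k_\sigma:=\E[Y_\sigma^+(X_\sigma+\frac12Y_\sigma^+e)]\in K$. Since $\Pi(q)>0$, we have $k_0\in K_+$. The hypothesis and \eqref{Eqn:Truncated} become
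\[J\nu=-k_0,\qquad J\nu_\sigma=k_\sigma-k_0.\]
\begin{enumerate}
\item We first prove a comparison principle: \emph{if $\xi\in\R^{N+2}$ and $J\xi+k_0\in K$, then $\nu-\xi\in K$.} Because $\nu$ is interior to $K$, there is a least $\kappa\geq1$ such that $\zeta:=\kappa\nu-\xi\in K$. Suppose that $\kappa>1$. Then $\zeta\in\partial K$, so some $r\neq0$ is non-negative on $K$ and has $r\cdot\zeta=0$. By Lemma \ref{Lem:Boundary},
\[r\cdot J\zeta=\tfrac12\big(\theta^\top a(\zeta)\theta\big)(r\cdot e)\geq0.\]
On the other hand, $J\zeta=-(\kappa-1)k_0-(J\xi+k_0)$, and $r\cdot k_0>0$ because $k_0$ is interior to $K$. So $r\cdot J\zeta<0$, a contradiction.

\item Apply this to $\xi=\nu_{\tau_q\wedge T}$ with $T$ constant. The second coordinate gives $\E[(\tau_q\wedge T)^2]\leq2s$, where $\nu=(y,s,m)$. Letting $T\to\infty$ shows that $\tau_q\in\cT$. Since $\Pi(q)>0$, in fact $\tau_q\in\cT_+$.

\item Now $\nu_{\tau_q}$ also lies in $K_+$ and solves $J\nu_{\tau_q}=-k_0$. Comparison in both directions shows that $\zeta:=\nu-\nu_{\tau_q}$ and $-\zeta$ both lie in $K$. Hence $a(\zeta)=0$, and so $0=J\zeta=-\zeta$.\qedhere
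\end{enumerate}
\end{proof}

\begin{defn}
A vector $\nu$ is admissible if $\nu\in K_+$ and $D_\nu(q)\leq\Pi(q)$ for all $q$, with strict inequality whenever $\Pi(q)=0$.
\end{defn}

\begin{thm}\label{Thm:General}
Suppose that Assumption \ref{Assumption:Affine} holds. Then $\nu_\tau$ is admissible for every $\tau\in\cT_+$. Every admissible $\nu$ can be written in exactly one way as
\[\nu=p\,\nu_{\tau_q},\qquad p\in(0,1],\quad \tau_q\in\cT_+.\]
Here $q$ maximizes $D_\nu/\Pi$ on $\{D_\nu\geq0\}$, and $p$ is the maximum. If $\nu=\nu_\tau$, then $p=1$ if and only if $\tau=\tau_q$.
\end{thm}
\begin{proof}
If $\Pi(q)=0$, then $\tau_q=0$. So the first claim follows from Lemmas \ref{Lem:Inequality} and \ref{Lem:Interior}. Let $\nu=(y,s,m)$ be admissible.
\begin{enumerate}
\item We have
\[D_\nu(q)=2\gamma y-2s+2\theta\cdot m-\theta^\top a(\nu)\theta.\]
By admissibility, $\Pi>0$ on the closed set $\{D_\nu\geq0\}$. If $q\to\infty$ in this set, then $\gamma\to+\infty$ and $|\theta|^2=O(\gamma)$, so $D_\nu(q)=O(\gamma)$ and $\Pi(q)/\gamma^2\to1$. The ratio $D_\nu/\Pi$ is positive somewhere and tends to zero at infinity. It therefore attains a maximum $p\in(0,1]$ at some $q$.

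\item The $C^1$ function $p\Pi-D_\nu$ is non-negative everywhere and vanishes at $q$. Consider the vector $p\,\E[Y_0^+X_0]+L\nu$. Its first coordinate and its last block are half the derivatives of $p\Pi-D_\nu$ in $\gamma$ and $\theta$, so they vanish. Its scalar product with $q$ is $p\Pi(q)-D_\nu(q)=0$, so its second coordinate vanishes too. Lemma \ref{Lem:Stability}, applied to $\nu/p$, gives $\tau_q\in\cT_+$ and $\nu=p\,\nu_{\tau_q}$.

\item Suppose that also $\nu=p'\nu_{\tau_{q'}}$. By Lemma \ref{Lem:Inequality}, $D_\nu\leq p'\Pi$, with equality at $q'$ and $\Pi(q')>0$. Hence $p'=p$, and the equality case of the same lemma gives $\tau_{q'}=\tau_q$. On the event $\{\tau_q>0\}\in\cF_0$, the uniformly integrable martingale $(q-q')\cdot X_{t\wedge\tau_q}$ ends at zero, so it vanishes identically. Its quadratic variation gives $(\theta-\theta')^\top a(\nu_{\tau_q})(\theta-\theta')=0$. Thus $\theta=\theta'$, and then $\gamma=\gamma'$.
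\end{enumerate}
The last claim of the theorem is again the equality case of Lemma \ref{Lem:Inequality}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Quadrics}]
Every $F\in\cP_4$ is a quadratic form in $X$. So Lemma \ref{Lem:Wald} gives
\[\E[F(\tau,W_\tau)]-\E[F(0,W_0)]=\E\int_0^\tau\cH F(t,W_t)\,dt.\]
Since $\cH\cP_4=\cP_2$, the identity in the theorem is equivalent to $\nu_\tau=p\,\nu_{\tau_q}$. Now apply Theorem \ref{Thm:General}.
\end{proof}

\subsection{Construction of Stopping Times}

Suppose that $X_0=(1,0,0)$, so that $\Pi(q)=(\gamma^+)^2$. For $\nu=(y,s,m)\in K_+$, put
\[\theta_\nu:=a(\nu)^{-1}m,\qquad \lambda(\nu):=2s-m\cdot\theta_\nu.\]
Completing the square gives
\begin{equation}\label{Eqn:Square}
D_\nu(q)=2\gamma y-\lambda(\nu)-(\theta-\theta_\nu)^\top a(\nu)(\theta-\theta_\nu).
\end{equation}
Hence $\nu$ is admissible if and only if $\lambda(\nu)\geq y^2$, and in that case
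\begin{equation}\label{Eqn:Parameters}
p=y^2/\lambda(\nu),\qquad \gamma=\lambda(\nu)/y,\qquad \theta=\theta_\nu.
\end{equation}

\begin{thm}\label{Thm:Construction}
Suppose that Assumption \ref{Assumption:Affine} holds, and that either $\cF_0$ is atomless or $X_0=(1,0,0)$. Then every admissible vector equals $\nu_\tau$ for some $\tau\in\cT_+$.
\end{thm}
\begin{proof}
Write $\nu=p\,\nu_{\tau_q}$. We may assume that $p<1$.
\begin{enumerate}
\item Let $\cF_0$ be atomless. By Lyapunov's theorem, a finite-dimensional atomless vector measure has convex range. Apply this to $B\mapsto\E[1_B\int_0^{\tau_q}X_t\,dt]$ on $\cF_0$. We obtain an event $B$ of measure $p\,\nu_{\tau_q}$, and we take $\tau=1_B\tau_q$.

\item Let $X_0=(1,0,0)$ and $\sigma:=\inf\{t\mid |X_t-X_0|\geq\epsilon\}\in(0,\epsilon]$. We claim that $\cF_\sigma$ is atomless. First, $\tr\langle M\rangle_\sigma>0$ almost surely. Indeed, where it vanishes we have $M=0$ on $[0,\sigma]$, and then $a(X_t)=a(X_0+te)\succ0$ on $(0,\sigma]$, which is absurd. So on an atom, some coordinate would have $\langle M^i\rangle_\sigma=c>0$ and $M^i_\sigma=c'$ for constants $c,c'$. By the Dambis-Dubins-Schwarz theorem, a Brownian motion would then equal $c'$ at time $c$ with positive probability. This proves the claim.

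\item For small $\epsilon$, the process $X_{\sigma+t}$ satisfies Assumption \ref{Assumption:Affine} in the filtration $\{\cF_{\sigma+t}\}$. We show that $\nu':=\nu-\nu_\sigma$ is admissible for it. Since $\nu'\to\nu$ as $\epsilon\to0$ and $\sigma\leq\epsilon$, the vector $\nu'$ lies in the corresponding set $K_+$. Fix $p_1\in(p,1)$. By \eqref{Eqn:Square}, there is a constant $C$ such that, for all small $\epsilon$ and all $\tilde q=(\tilde\gamma,-1,\tilde\theta)$ with $D_{\nu'}(\tilde q)\geq0$,
\[|\tilde q|\leq C\tilde\gamma\qquad\text{and}\qquad D_{\nu'}(\tilde q)\leq p_1\tilde\gamma^2.\]
For such $\tilde q$ we have $\tilde q\cdot X_\sigma\geq(1-C\epsilon)\tilde\gamma$. So, for small $\epsilon$, the strict inequality $D_{\nu'}(\tilde q)<\E[((\tilde q\cdot X_\sigma)^+)^2]$ holds for every $\tilde q$. By part 1, $\nu'$ is attained by a stopping time $\tau'$ of the shifted filtration. Take $\tau=\sigma+\tau'$.\qedhere
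\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Feasible}]
On $\{y>0\}$, the quadruple \eqref{Eqn:Coordinates} is a change of coordinates for $\nu$. Put $b:=G\mu+\beta$. By \eqref{Eqn:BrownianCase},
\[\theta^\top a(\nu)\theta=y|b|^2+\tr(G\Sigma G),\qquad 2\theta\cdot m=2y\,b\cdot\mu+\tr\big(G(\Sigma-sI-y\mu\mu^\top)\big).\]
So $a(\nu)\succ0$ if and only if $\Sigma\succ0$. In that case $\theta_\nu$ is the maximizer of $2\theta\cdot m-\theta^\top a(\nu)\theta$, and is therefore given by $b=\mu$ and \eqref{Eqn:Lyapunov}. The maximum is $m\cdot\theta_\nu=y|\mu|^2+\tr(G\Sigma G)$. Thus $\lambda(\nu)$ is the number in \eqref{Eqn:Inequality}, and that inequality implies $s>0$. The theorem now follows from \eqref{Eqn:Parameters} and Theorems \ref{Thm:General} and \ref{Thm:Construction}.
\end{proof}

In the Brownian case, $y$ is a diagonal entry of $a(\nu)$. Taking a Schur complement, we can therefore restate Theorem \ref{Thm:Feasible} as
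\begin{equation}\label{Eqn:LMI}
\{\nu_\tau\mid\tau\in\cT_+\}=\{\nu\mid\Gamma(\nu)\succeq0,\ a(\nu)\succ0\}.
\end{equation}
The matrix $\Gamma(\nu)$ has size $\binom{n+2}{2}+1$, and it is positive definite exactly when $p<1$. For $F\in\cP_4$, let $\langle F,\nu\rangle$ be the affine function of $\nu$ which gives $\E[F(\tau,W_\tau)]$ through Dynkin's formula.

\begin{cor}\label{Cor:Solution}
Let $W_0=0$.
\begin{enumerate}
\item The value of \eqref{Eqn:Main} is the supremum of $\langle f,\nu\rangle+g(\langle h,\nu\rangle)$ over the set \eqref{Eqn:LMI} and the origin. An optimal stopping time exists if and only if this supremum is attained.
\item If $v>-\infty$ and $\cH f$ is not a linear combination of the $\cH h_i$, then every optimal stopping time is a quadric rule.
\item If the constraint $\E[h(\tau,W_\tau)]=z$ is met by some $\tau\in\cT_+$, then the supremum of $\E[f(\tau,W_\tau)]$ under this constraint is the value of the semidefinite program
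\[\sup\{\langle f,\nu\rangle\mid\langle h,\nu\rangle=z,\ \Gamma(\nu)\succeq0\}.\]
\end{enumerate}
\end{cor}
\begin{proof}
Part 1 follows from \eqref{Eqn:LMI}. For part 2, note that $\tau=0$ is a quadric rule. If an optimal $\tau\in\cT_+$ had $p<1$, then $\nu_\tau$ would be interior to \eqref{Eqn:LMI}, and we could increase $\langle f,\nu\rangle$ while keeping $\langle h,\nu\rangle$ fixed. For part 3, if $\nu$ is feasible for the program, then $(1-\epsilon)\nu+\epsilon\nu_\tau$ is feasible and belongs to \eqref{Eqn:LMI} for every $\epsilon\in(0,1]$.
\end{proof}

\section{Explicit Solutions and Algebraic Properties}\label{Section:Properties}

In this section $W_0=0$, except in Section \ref{Subsection:HJB}.

\subsection{Integrability and Sharp Inequalities}

We first identify the quadrics which occur in Theorem \ref{Thm:Quadrics}.

\begin{prop}\label{Prop:Variance}
Let $q$ be given by \eqref{Eqn:Quadric} with $\gamma>0$, and put $R:=I-2G$. Then $\E[\tau_q^2]<\infty$ if and only if
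\[R\succ0\qquad\text{and}\qquad\tr(R+R^{-1})<2n+8.\]
\end{prop}
\begin{proof}
By Theorems \ref{Thm:Quadrics} and \ref{Thm:Feasible}, $\tau_q\in\cT$ if and only if there are $s$, $\mu$ and $\Sigma\succ0$ with
\[\beta=(I-G)\mu,\qquad R\Sigma+\Sigma R=2sI+2\gamma\mu\mu^\top,\qquad 2s=\gamma^2+\gamma|\mu|^2+\tr(G\Sigma G).\]
Suppose that they exist. Then $s>0$, and testing the second equation on eigenvectors of $R$ gives $R\succ0$. Its solution is
\[\Sigma=sR^{-1}+\Sigma_0,\qquad \Sigma_0:=2\gamma\int_0^\infty e^{-tR}\mu\mu^\top e^{-tR}\,dt\succeq0.\]
Since $4\tr(G^2R^{-1})=\tr(R+R^{-1})-2n$, the third equation becomes
\[\frac s4\big(2n+8-\tr(R+R^{-1})\big)=\gamma^2+\gamma|\mu|^2+\tr(G\Sigma_0G).\]
The right side is positive, which proves necessity. Conversely, under the stated conditions $I-G=\frac12(I+R)$ is invertible, and these formulas define in turn $\mu$, $\Sigma_0$, $s>0$ and $\Sigma\succ0$.
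\end{proof}

For $n=1$, the critical boundaries are asymptotic to $x^2=(3\pm\sqrt6)t$; compare \cite{Shepp,Davis}. For a planar wedge, the critical opening is $\pi/4$, in agreement with \cite{Burkholder}.

Next, every valid inequality of order four has a pathwise proof by squares.

\begin{cor}\label{Cor:SOS}
Let $F\in\cP_4$. Then $\E[F(\tau,W_\tau)]\geq0$ for all $\tau\in\cT$ if and only if $F=S+H$, where $S$ is a sum of squares of elements of $\cP_2$, $\cH H=0$ and $H(0,0)=0$.
\end{cor}
\begin{proof}
Sufficiency follows from Dynkin's formula. For necessity, the set $\{\Gamma\succ0\}$ is non-empty, since it contains $\frac12\nu_\tau$ for any $\tau\in\cT_+$. By \eqref{Eqn:LMI}, the affine function $\langle F,\cdot\rangle$ is non-negative on this set, and hence on $\{\Gamma\succeq0\}$. A bounded, strictly feasible semidefinite program has a dual solution and no duality gap. So there are $Z\succeq0$ and $c\geq0$ with $\langle F,\nu\rangle=\tr(Z\Gamma(\nu))+c$ for all $\nu$. The polynomial $S:=X^\top ZX+c$ is a sum of squares, and $\langle F-S,\nu\rangle=0$ for all $\nu$. This says that $\cH(F-S)=0$ and $(F-S)(0,0)=0$.
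\end{proof}

For a symmetric matrix $Q$, let $I_Q:=\{u>0\mid I+4uQ\succ0\}$.

\begin{cor}\label{Cor:BDG}
Let $f$ be a homogeneous quartic polynomial on $\R^n$, and write $\frac12\Delta f(x)=-x^\top Qx$. Then
\[\sup_{\tau\in\cT_+}\frac{\E[f(W_\tau)]}{\E[\tau^2]}=C(Q):=\inf_{u\in I_Q}\frac{n+4-\tr\sqrt{I+4uQ}}{4u}.\]
\end{cor}
\begin{proof}
Put $Z:=s^{-1}\E\int_0^\tau W_tW_t^\top dt\succ0$, so that the ratio equals $-\frac12\tr(QZ)$. Lemma \ref{Lem:Inequality} with $\gamma=y$, $\beta=0$ and $G=\frac12(I-Z^{-1})$ gives
\begin{equation}\label{Eqn:Centered}
\tr(Z+Z^{-1})\leq2n+8-4y^2/s.
\end{equation}
When $\mu=0$ and $\Sigma=sZ$, this is exactly \eqref{Eqn:Inequality}. So $Z$ ranges over all positive definite matrices with $\tr(Z+Z^{-1})<2n+8$. This convex constraint holds strictly at $Z=I$, so Lagrange duality applies. The infimum of $\tr((I+4uQ)Z+Z^{-1})$ over $Z\succ0$ is $2\tr\sqrt{I+4uQ}$ if $I+4uQ\succeq0$, and $-\infty$ otherwise. With the multiplier written as $1/(8u)$, this gives $\sup_Z\{-\frac12\tr(QZ)\}=C(Q)$.
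\end{proof}

For $n=1$ and $f(x)=x^4$, we recover the constant $(3+\sqrt6)^2$ of Davis \cite{Davis}.

\subsection{Classical Solutions of the Non-linear PDE}\label{Subsection:HJB}

Let $f$ be a quartic polynomial on $\R^n$ with $\frac12\Delta f(x)=c-x^\top Qx$. Any quartic whose Laplacian has an invertible Hessian takes this form after a translation. For $\rho\in\R$, $y>0$ and $W_0=x$, consider
\[w(x,y):=\sup\big\{\E[f(W_\tau)]-\rho\,\mathrm{Var}(\tau)\mid\tau\in\cT,\ \E[\tau]=y\big\}.\]
For $\rho=0$, this is the auxiliary value function of \cite{Miller}. We assume nothing about the signs of $Q$ and $\rho$.

\begin{prop}\label{Prop:HJB}
Let $\varphi(u):=\tr\sqrt{I+4uQ}+4\rho u$ for $u\in I_Q$.
\begin{enumerate}
\item Suppose that $\sup\varphi>n+4$. Let $u$ be the least root of $\varphi(u)=n+4$, and put $B:=\frac14(\sqrt{I+4uQ}-I)$. Then
\[w(x,y)=f(x)+cy+\rho y^2-\frac{y^2+2y\,x^\top Bx}{u},\]
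and the unique optimal stopping time is $\inf\{t\mid W_t^\top BW_t+\rho ut\geq y+x^\top Bx\}$.
\item Suppose that $\sup\varphi<n+4$ and $(Q,\rho)\neq(0,0)$. Then $w=+\infty$.
\end{enumerate}
\end{prop}
\begin{proof}
\begin{enumerate}
\item We have $\tr B+\rho u=1$ and $2B+4B^2=uQ$. So the proposed time is the quadric rule with $Y_t=y+x^\top Bx-\rho ut-W_t^\top BW_t$, for which $R=\sqrt{I+4uQ}$. As $\varphi$ is concave with $\varphi(0+)=n$, its derivative at the least root is positive. Therefore
\[0<2u\varphi'(u)=\tr(R-R^{-1})+8\rho u=2n+8-\tr(R+R^{-1}).\]
By Proposition \ref{Prop:Variance}, applied to $W-x$, this rule lies in $\cT$. Its mean is $Y_0=y$. For any $\tau\in\cT$ of mean $y$, Lemma \ref{Lem:Inequality} reads
\[2y(y+x^\top Bx)-\rho u\,\E[\tau^2]-u\,\E\int_0^\tau W_t^\top QW_t\,dt\leq y^2,\]
with equality exactly for this rule. Dynkin's formula for $f$ gives the claim.

\item We have $C(Q)-\rho=\inf_{u}(n+4-\varphi(u))/(4u)$. This is clearly positive if $I_Q$ is bounded. Otherwise $Q\succeq0$, the hypotheses force $\rho<0$, and the quotient tends to $-\rho$ as $u\to\infty$, so the infimum is again positive. Hence there is $Z\succ0$ with $\tr(Z+Z^{-1})<2n+8$ and $\tr(QZ)+2\rho<0$. By \eqref{Eqn:Centered}, the quadruple $(y,s,0,sZ)$ is attained by $W-x$ for all large $s$. Its payoff is a constant minus $s(\tr(QZ)+2\rho)$, which tends to $+\infty$.\qedhere
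\end{enumerate}
\end{proof}

\begin{remark}
In the first case, differentiation shows that $w$ is a classical solution of
\[w_y=\sup_{\alpha\in\R^n}\Big[\tfrac12\Delta_xw+\alpha\cdot D_xw_y+\tfrac12|\alpha|^2(w_{yy}-2\rho)\Big],\qquad w(\cdot,0)=f,\]
with optimal feedback $\alpha=-2Bx$. For $\rho=0$, this is the equation of \cite{Miller}. The stopping boundary is then an ellipsoid if $Q\succ0$, as in \cite{AtkinsonWilmott,GobetLandon}, and an unbounded quadric if $Q$ is indefinite.
\end{remark}

\subsection{Failure at Order Six}

We use standard facts from \cite{BCR}. A set defined from semialgebraic sets by a first-order formula is semialgebraic. Semialgebraic maps do not raise dimension, and injective ones preserve it. A semialgebraic subset of $\R^3$ of dimension at most two lies in the zero set of a non-zero polynomial.

\begin{proof}[Proof of Theorem \ref{Thm:Six}]
Let $\mathcal{C}$ be the set of $F\in\cP_6$ with $F(0,0)=0$ and $\E[F(\tau,W_\tau)]\leq0$ for all bounded $\tau$. By the Burkholder-Davis-Gundy inequality and dominated convergence, this inequality extends to all $\tau$ with $\E[\tau^3]<\infty$. Let $\mathcal{C}_0$ consist of the elements of $\mathcal{C}$ which do not depend on $t$. If the moment set or its closure were semialgebraic, then $\mathcal{C}$ would be too. The same holds for the moments of $W_\tau$ and $\mathcal{C}_0$. For part 1, it therefore suffices to show that $\mathcal{C}$ is not semialgebraic, and that $\mathcal{C}_0$ is not when $n\geq2$.
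\begin{enumerate}
\item In the two cases, consider respectively the diffusions
\[Z_t=z+W_t^1+\tfrac t2\quad(z\in\R),\qquad Z_t=(\sqrt z+W_t^1)^2+(W_t^2)^2\quad(z>0).\]
Their generators are $\mathcal{A}V=\frac12e^{-z}(e^zV')'$ and $\mathcal{A}V=2(zV')'$. Put $\psi(z)=e^z$ in the first case and $\psi(z)=\log z$ in the second. For $c\in\R^2$, let $\ell_c(z):=-z^2+c_1z+c_0$ and
\[V_c(z):=\sup_{\tau\text{ bounded}}\E\int_0^\tau\ell_c(Z_t)\,dt.\]
We can write $\ell_c(Z_t)=\cH F(t,W_t)$, where $F\in\cP_6$ vanishes at the origin and depends semialgebraically on $(c,z)$. In the second case $F$ can be taken independent of $t$. Then $V_c(z)=0$ exactly when $F\in\mathcal{C}$. Suppose that $\mathcal{C}$, respectively $\mathcal{C}_0$, is semialgebraic. Then so is
\[\mathcal{R}:=\big\{(k,l,c)\mid l>0,\ \{z\mid V_c(z)>0\}=(k-l,k+l)\big\}.\]
Since $c$ determines $(k,l)$, we have $\dim\mathcal{R}\leq2$. So some non-zero polynomial in $(k,l,c_1)$ vanishes on $\mathcal{R}$.

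\item Take any interval $[k-l,k+l]$ in the state space. As $\psi$ is strictly increasing, there is a unique $c=c(k,l)$ with
\[\int_{k-l}^{k+l}\ell_c\,dz=\int_{k-l}^{k+l}\ell_c\,\psi\,dz=0.\]
The function $\ell_c$ changes sign twice in the interval: a single change at $z_0$ would contradict $\int\ell_c\,(\psi-\psi(z_0))\,dz=0$. So its signs there are $-,+,-$, and it is negative outside.

Solve $\mathcal{A}V=-\ell_c$ with $V=V'=0$ at $k-l$. Integration by parts and the two conditions give $V=V'=0$ at $k+l$. The function $e^zV'$, respectively $zV'$, increases, decreases and increases, so it is first positive and then negative. Hence $V>0$ in the open interval. Extended by zero, $V$ is $C^1$ and piecewise $C^2$, and $\mathcal{A}V+\ell_c\leq0$, with equality in the interval. It\^o's formula gives $V=V_c$. Thus $(k,l,c(k,l))\in\mathcal{R}$.

\item It follows that $c_1(k,l)$ is an algebraic function. Evaluating the integrals gives, in the two cases,
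\[c_1=2k-2+\frac{2l^2}{3(l\coth l-1)},\qquad c_1=\frac{4k}3+\frac{8l^3}{9\big(2kl-(k^2-l^2)\log\frac{k+l}{k-l}\big)}.\]
So $\coth l$, respectively $\log\frac{k+l}{k-l}$, would be algebraic. This contradiction proves part 1.

\item Let $F\in\cP_6$, and let $U$ be a polynomial with $U\geq F$ and $\cH U\leq0$ on $[0,\infty)\times\R^n$. We claim that $U\in\cP_6$. Otherwise, let $U_j\neq0$ be its part of highest order, with $j>6$. Parabolic scaling of $U\geq F$ gives $U_j\geq0$, while
\[\E[U_j(1,W_1)]=\lim_{t\to\infty}t^{-j/2}\,\E[U(t,W_t)]\leq\lim_{t\to\infty}t^{-j/2}U(0,0)=0.\]
Hence $U_j=0$, a contradiction.

Now consider the set of $F\in\cP_6$ with $F(0,0)=0$ for which the infimum of $U(0,0)$ over all such $U$ is zero. By the claim, this set is semialgebraic. By Dynkin's formula, it is contained in $\mathcal{C}$. So it is a proper subset of $\mathcal{C}$, which proves part 2.\qedhere
\end{enumerate}
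\end{proof}

\begin{remark}
Order five adds no new linear inequalities. Suppose that $F\in\cP_5$ and that $\cH F$ has a non-zero part $\ell$ of order three. Since $\int_0^t\ell(u,W_u)\,du$ is not a martingale, it has non-zero mean at some bounded stopping time of $W$. As $\ell$ is odd in $x$, reflection and scaling give $\sup_\tau\E[F(\tau,W_\tau)]=+\infty$.
\end{remark}

\section{Generalizations and Concluding Remarks}\label{Section:Generalization}

\subsection{Extension to Other Processes}

Theorems \ref{Thm:General} and \ref{Thm:Construction} apply to any diffusion with constant drift and affine covariance which meets the integrability and non-degeneracy conditions of Assumption \ref{Assumption:Affine}. One takes $M$ to be the process minus its drift. After a coin toss, the exit time from a half-space in space-time reproduces the mean and covariance of the stopped time and state. So these rules suffice for every mean-variance criterion.

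Examples are Brownian motion with drift, and squared Bessel and Wishart processes with positive dimension parameter and no mean reversion. One may also append the L\'evy areas of $W$ to the martingale $M$ in \eqref{Eqn:BrownianCase}, counting them as variables of order two. The controls are then $\alpha=GW+\beta$ with $G$ an arbitrary matrix.

By a time change, Theorem \ref{Thm:Feasible} with $n=1$ also describes the joint moments up to order four of $(\langle Z\rangle_\infty,Z_\infty)$, as $Z$ ranges over all non-constant continuous martingales which start at zero and are bounded in $L^4$.

\subsection{Connection to Mean Field Stopping}

Theorem \ref{Thm:Quadrics} allows a random starting point. It therefore applies to a population of independent Brownian particles, stopped by a planner whose objective depends on the joint law of the stopping time and position. This is an infinite-horizon relative of the mean field problems of \cite{TTZ}. Suppose that the objective depends only on moments up to order four, and that randomization is allowed. Then the planner loses nothing by stopping a random fraction of the population at once and giving the same quadric rule to all other particles.

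\subsection{Limits of the Method}

The proof rests on the fact that $\cH$ maps products of elements of $\cP_2$ back into $\cP_2$. This closure is lost under discounting, under mean reversion, and for general non-polynomial payoffs, and we make no claim about those cases. It is also lost at order six, where Theorem \ref{Thm:Six} shows that no algebraic description exists.

\appendix
\section{Proof of Lemma \ref{Lem:Boundary}}

The point $\xi$ need not be visited by $X$, since $K$ also contains mixtures of states and limits at infinity. We therefore prove an inequality along the paths which survives both operations.

\begin{proof}[Proof of Lemma \ref{Lem:Boundary}]
Consider the three linear functions
\[r(\xi):=r\cdot\xi,\qquad \phi(\xi):=r^\top A(\xi)r,\qquad \chi(\xi):=\tr a(\xi).\]
All are non-negative on $K$. Fix $t\geq0$ and $u>0$, and write $\E_t$ for conditional expectation given $\cF_t$. Constants $C$ depend only on $r$ and $a$.
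\begin{enumerate}
\item The martingale increment $\eta:=r(X_{t+u})-r(X_t)-u\,r(e)$ is centered by Lemma \ref{Lem:Wald}, and it is bounded below by $-r(X_t)-u\,r(e)$. Hence
\[\E_t|\eta|=2\,\E_t[\eta^-]\leq C(r(X_t)+u),\qquad \E_t[\eta^2]=u\,\phi(X_t)+\tfrac12u^2\phi(e)\geq u\,\phi(X_t).\]

\item The process $\chi(X)$ has constant drift, and its quadratic variation grows at rate at most $C\chi(X)$. So $\E_t[\chi(X_{t+u'})^2]\leq C(\chi(X_t)+u)^2$ for $0\leq u'\leq u$. The Burkholder-Davis-Gundy inequality gives
\[\E_t[\eta^4]\leq Cu\int_0^u\E_t[\chi(X_{t+u'})^2]\,du'\leq Cu^2(\chi(X_t)+u)^2.\]

\item By H\"older's inequality, $\E_t[\eta^2]\leq(\E_t|\eta|)^{2/3}(\E_t[\eta^4])^{1/3}$. Therefore
\[\phi(X_t)\leq Cu^{-1/3}(r(X_t)+u)^{2/3}(\chi(X_t)+u)^{2/3}.\]
Almost surely, this holds for all rational $u>0$. Letting $u\downarrow r(X_t)$, we find that $X_t$ lies almost surely in the set
\[\big\{\xi\mid r(\xi)\geq0,\ \chi(\xi)\geq0,\ \phi(\xi)\leq C\,r(\xi)^{1/3}(\chi(\xi)+r(\xi))^{2/3}\big\}.\]
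A weighted geometric mean is concave and homogeneous of degree one, so this set is a closed convex cone. It does not depend on $t$, and hence contains $K$. If $\xi\in K$ and $r(\xi)=0$, we conclude that $r^\top A(\xi)r=0$. Since $A(\xi)\succeq0$, this gives $A(\xi)r=0$.\qedhere
\end{enumerate}
\end{proof}

\end{document}
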